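\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\lmo}{{\tt lmo}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calP}{\mathcal P}
\newcommand{\calB}{\mathcal B}
\newcommand{\KL}{\mathrm{KL}}
\def\myparagraph#1{\vspace{3pt}\noindent{\bf #1~~}}

\title{\Large\bf The min-oracle complexity of Lagrangian relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lagrangian relaxation of a discrete problem $\min_X\sum_t f_t(X_{A_t})$ whose terms are given by min-oracles. One-sided Frank-Wolfe algorithms solve it at a rate $O(1/n^2)$, with a constant that depends on the geometry of the instance. We ask what can be guaranteed from the sum $M$ of the ranges of the terms and the number $N$ of multipliers alone. For small $\varepsilon\ge N^{-1/2}$ we prove that $\Theta(\varepsilon^{-2}\log(1+N\varepsilon^2))$ calls of the linear minimization oracle are necessary and sufficient for a duality gap of $\varepsilon M$. The lower bound holds for all randomized algorithms, even if there are two terms and only the optimal value is wanted. The upper bound comes from a new method that combines entropic regularization with centres of gravity. At $\varepsilon=N^{-1/2}$ it improves the bounds of both techniques by a factor $\log N$. As a by-product, the first-order oracle complexity of Lipschitz convex minimization over the $\ell_1$-ball of $\R^N$ is $\Theta\big(\log\binom{N+\lceil\varepsilon^{-2}\rceil}{N}\big)$ for every $N$ and every small $\varepsilon$.
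\end{abstract}

\section{Introduction}

This paper is about the saddle-point problem
\begin{equation}\label{eq:saddle}
\min_{(X^t,X^t_\circ)\in\calP^t,\ t\in[m]}\ \ \max_{y=(Y^t_v)\in\calY}\ \ \sum_{t=1}^m \left(X^t_\circ+\scp{X^t}{Y^t}\right),
\end{equation}
which is the Lagrangian relaxation of $\min_{X\in\{0,1\}^d}\sum_{t=1}^m f_t(X_{A_t})$. The nonempty sets $A_t$ cover $[d]$, the polytope $\calP^t$ is the convex hull of the points $(X,f_t(X))$ with $X\in\{0,1\}^{A_t}$, and
\[
\calY=\Big\{y=(Y^t_v)_{t\in[m],v\in A_t}\ :\ \sum\nolimits_{t:v\in A_t}Y^t_v=0\ \text{ for all }v\in[d]\Big\}.
\]
We write $N=\sum_t|A_t|$ for the number of multipliers and $r=\max_t|A_t|$ for the largest arity. Two things are assumed about the terms.
\begin{itemize}
\item Each $f_t$ has \textbf{bounded range}: it is finite, and a number $M_t>0$ with $\max f_t-\min f_t\le M_t$ is known. We put $M=\sum_tM_t$.
\item Each $f_t$ is accessed through a \textbf{min-oracle}. Given $Y\in\R^{A_t}$, it returns a minimizer $X\in\{0,1\}^{A_t}$ of $f_t(X)+\scp XY$ and the cost $f_t(X)$.
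\end{itemize}
One min-oracle call for every term minimizes a linear function over $\calP^1\times\dots\times\calP^m$. We count this as one call of $\lmo$.

\myparagraph{Primal and dual problems}
Let $\check f_t$ be the convex envelope of $f_t$ on $[0,1]^{A_t}$. The two objectives associated with~\eqref{eq:saddle} are
\[
F(x)=\sum_t\check f_t(x_{A_t})\quad(x\in[0,1]^d),\qquad
H(y)=\sum_t\min_X\big[f_t(X)+\scp X{Y^t}\big]\quad(y\in\calY).
\]
Linear programming duality gives $\min F=\max H=:H^\star$.

Problem~\eqref{eq:saddle} is the main application of the one-sided Frank-Wolfe algorithms of Kolmogorov and Pock~\cite{KP}, which reach $H^\star-H(y)=O(1/n^2)$ with $O(n\log n)$ calls of $\lmo$. The hidden constant depends on the shape of the polytopes $\calP^t$, and hence on the costs. In their experiments $N$ is in the millions, and at this size one can afford far fewer than $N$ calls. This raises the following question: \emph{how many calls are needed if no constant may depend on the geometry of the instance?}

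\myparagraph{Contributions}
For $\varepsilon\in(0,1]$ let $k=\lceil\varepsilon^{-2}\rceil$ and
\[
\Gamma(N,\varepsilon)=\ln\binom{N+k}{N}=
\begin{cases}
\Theta\big(\varepsilon^{-2}\ln(1+N\varepsilon^2)\big)&\text{if }N\varepsilon^2\ge1,\\
\Theta\big(N\ln(1+1/(N\varepsilon^2))\big)&\text{if }N\varepsilon^2\le1.
\end{cases}
\]
All constants hidden in our own bounds are absolute. We prove the following.
\begin{itemize}
\item A multiplicative update with $O(N)$ arithmetic operations per step reaches $H^\star-H(y)\le\varepsilon M$ after $\lceil2\varepsilon^{-2}\ln(r+1)\rceil$ calls of $\lmo$, for any number of terms and any pattern of overlaps (Theorem~\ref{th:mw}).
\item A new deterministic algorithm reaches $F(x)-H(y)\le\varepsilon M$ after $O(\Gamma(N,\varepsilon))$ calls of $\lmo$ (Theorem~\ref{th:main}).
\item For $N^{-1/2}\le\varepsilon\le1/300$, every randomized algorithm needs $\Omega(\Gamma(N,\varepsilon))$ calls, even to estimate $H^\star$ to within $\varepsilon M$ (Theorem~\ref{th:lower}).
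\end{itemize}
Thus, when $n$ lies between suitable constant multiples of $\ln N$ and $N$, the best gap that can be guaranteed after $n$ calls is
\[
\Theta\left(M\sqrt{\frac{\ln(1+N/n)}{n}}\right).
\]
In particular, a bound of the form $C(\ln n/n)^2$ after $n$ calls, as in~\cite{KP}, must have $C=\Omega(MN^{3/2}/\ln^2N)$ in the worst case. The same arguments show that $\Theta(\Gamma(N,\varepsilon))$ is the oracle complexity of Lipschitz convex minimization over the $\ell_1$-ball, with no restriction on $N$ (Corollary~\ref{cor:l1}).

\subsection{Motivating example}

Higher-order graphical models contain terms with a large arity and a small range. A $P^n$ Potts term~\cite{KKT} charges a fixed penalty unless all of its variables agree. A pattern-based term~\cite{KomP,RKFJ} charges a fixed penalty unless the labeling belongs to a given list. For both, the min-oracle compares the listed labelings with the minimizer of $\scp XY$.

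The usual Euclidean analysis of subgradient ascent gives a gap of order $\|y^\star\|_2\sqrt{N/n}$. Since $\|y^\star\|_2$ can be of order $M$, this says nothing until $n$ exceeds $N$. Our results show that $O(\ln r)$ calls already give any fixed relative accuracy. They also show that these terms are the hardest ones: the lower bound uses one pattern-based term and one Potts term.

\subsection{Related work}

Problem~\eqref{eq:saddle} has been approached by subgradient ascent~\cite{KPT}, mirror descent~\cite{Luong}, and proximal methods with Frank-Wolfe inner steps~\cite{SK,KP}. Gidel, Pedregosa and Lacoste-Julien~\cite{GPL} obtain a linear rate on polytopes under a qualification condition. As in~\cite{KP}, the constants are geometric. Cutting-plane methods depend logarithmically on the accuracy but at least linearly on the dimension. See Dong et al.~\cite{Dong} for sums of terms, and Halbey, Welzel and Pokutta~\cite{HWP} for recent bounds with linear minimization oracles.

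For Lipschitz convex minimization over the $\ell_1$-ball, the classical upper bounds are $O(\varepsilon^{-2}\ln N)$ by mirror descent and $O(N\ln(1/\varepsilon))$ by the centre of gravity method~\cite{NY}. The classical lower bound in high dimension is $\Omega(\varepsilon^{-2})$~\cite{NY,BGP}. At $\varepsilon=N^{-1/2}$ both upper bounds are of order $N\ln N$, whereas $\Gamma(N,\varepsilon)=\Theta(N)$. We are not aware of an earlier result that closes this gap.

The closest results concern the \emph{support size} of a solution. Klein and Young~\cite{KY} use random matrices to show that Dantzig-Wolfe algorithms, whose output is a convex combination of oracle answers, need $\Omega(\varepsilon^{-2}\ln N)$ calls when $\varepsilon\ge N^{-1/2+\alpha}$ for a fixed $\alpha>0$. Our hard instances are also random, but we put no restriction on the output. The quantity $\varepsilon^{-2}\ln(1+N\varepsilon^2)$ is the optimal support size in boosting~\cite{GLM} and in the approximate Carath\'eodory problem for $\ell_\infty$~\cite{RR}. These upper bounds first take a solution with a larger support and then thin it out by discrepancy methods~\cite{Spencer}, so they save no oracle calls. Our algorithm attains this quantity as a number of calls.

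It borrows three ideas: re-optimizing an entropy over all past answers, as in totally corrective boosting~\cite{WLR}; querying the mean of a log-concave distribution, as in the centre of gravity method; and perturbing the comparator by noise smaller than its margin, as in PAC-Bayesian margin bounds~\cite{LS}. What is new is the way the first two are nested, and the rule that moves a coordinate from one to the other.

\subsection{Notation and organization of the paper}

We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$, also coordinatewise. The vector $y_S$ is the restriction of $y$ to the index set $S$, and $\KL$ is the relative entropy. If $X=(X^t_v)\in\{0,1\}^N$ collects the answers of the min-oracles at $y\in\calY$, then
\begin{equation}\label{eq:super}
H(y')\le H(y)+\scp X{y'-y}\qquad\forall y'\in\calY.
\end{equation}
Section~\ref{sec:dual} bounds the optimal multipliers and reduces the primal problem to the dual one. Sections~\ref{sec:first} and~\ref{sec:second} present the two algorithms, and Section~\ref{sec:lower} the lower bounds. Appendix~\ref{app:facts} lists the known results that we use. The longer proofs are in Appendices~\ref{app:alg}--\ref{app:l1}.

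\section{Properties of the dual problem}\label{sec:dual}

The first part of the next lemma is a version of the familiar Slater bound on multipliers.

\begin{lemma}\label{lem:mult}
$H$ has a maximizer $y^\star=(Y^t_v)$ with $\|y^\star\|_1\le2M$ and $|Y^t_v|\le M_t$ for all $t,v$.
\end{lemma}
\begin{proof}
In term $t$, choose $X_v=1$ exactly when $Y^t_v<0$. The entries of $y\in\calY$ sum to zero, so
\[
H(y)\le\sum\nolimits_t\max f_t-\tfrac12\|y\|_1\le H(0)+M-\tfrac12\|y\|_1 .
\]
Hence maximizers exist and have norm at most $2M$. Take one of least $\ell_1$-norm.

If $Y^t_v>M_t$, pick $t'$ with $Y^{t'}_v<0$ and move a small amount $\eta$ from $Y^t_v$ to $Y^{t'}_v$. The minimum for term $t$ is unchanged, because its minimizers have $X_v=0$. The minimum for $t'$ does not decrease. If $Y^t_v<-M_t$, move $\eta$ from some $Y^{t'}_v>0$ to $Y^t_v$. The minimum for $t$ grows by $\eta$, because its minimizers have $X_v=1$, and that for $t'$ drops by at most $\eta$. In both cases we get a maximizer of smaller norm, which is impossible.
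\end{proof}

\begin{lemma}\label{lem:primal}
Suppose that a deterministic algorithm outputs $y$ with $H^\star-H(y)\le\Delta$ for all terms with ranges at most $M_t$ and all valid oracle answers. Then two more calls of $\lmo$ suffice to compute $x\in[0,1]^d$ with $F(x)-H(y)\le\Delta$.
\end{lemma}
\begin{proof}
Call $\lmo$ at $0$ and at $y$. Let $\hat f_t$ equal $f_t$ on the labelings returned so far for term $t$, and $\min f_t+M_t$ elsewhere. This function is known, has range at most $M_t$, and satisfies $\hat f_t\ge f_t$. All recorded answers are therefore valid for $\hat f_t$ too. Let $\hat F,\hat H$ be the objectives of the new instance and let $x$ minimize $\hat F$. The guarantee of the algorithm gives $F(x)\le\hat F(x)=\max\hat H\le\hat H(y)+\Delta=H(y)+\Delta$.
\end{proof}

\section{First approach: multiplicative updates}\label{sec:first}

Lemma~\ref{lem:mult} places the dual problem in the $\ell_1$ geometry, where the standard method is entropic mirror ascent~\cite{NY,KW}. We write $y=2M(\pi^+-\pi^-)$, where $\pi=(\pi^+,\pi^-)$ is a probability vector with $2N$ entries. Call $\pi$ \emph{balanced} if $\sum_t\pi^+_{tv}=\sum_t\pi^-_{tv}$ for every $v$. This is equivalent to $y\in\calY$, and it can be restored in closed form.

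\begin{algorithm}[H]
\DontPrintSemicolon
set $\eta=\sqrt{8\ln(r+1)/n}$ and $\pi^\pm_{tv}=M_t/(2M|A_t|)$\;
\For{$i=1,\dots,n$}{
call $\lmo$ at $y_i=2M(\pi^+-\pi^-)$, and let $X$ be the answer\;
multiply $\pi^\pm_{tv}$ by $\exp(\pm\eta(X^t_v-\frac12))$ and compute $s^\pm_v=\sum_t\pi^\pm_{tv}$\;
multiply $\pi^\pm_{tv}$ by $(s^\mp_v/s^\pm_v)^{1/2}$ and normalize $\pi$\;
}
\caption{Multiplicative dual ascent. {\bf Output:} $y^e_n=\frac1n\sum_iy_i$.}\label{alg:mw}
\end{algorithm}

\begin{theorem}\label{th:mw}
Algorithm~\ref{alg:mw} satisfies $H^\star-H(y^e_n)\le M\sqrt{2\ln(r+1)/n}$.
\end{theorem}
\begin{proof}
Let $\pi_i$ be the vector that defines $y_i$. It is balanced by construction. With $y^\star$ from Lemma~\ref{lem:mult}, put
\[
\pi^\star=\frac{(y^\star_+,y^\star_-)}{2M}+\Big(1-\frac{\|y^\star\|_1}{2M}\Big)\pi_1 .
\]
This balanced probability vector represents $y^\star$, and $\pi^\star\le(r+1)\pi_1$. Hence $\KL(\pi^\star\|\pi_1)\le\ln(r+1)$.

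In step $i$ let $g^\pm_{tv}=\pm(X^t_v-\frac12)$. By Hoeffding's lemma, the normalizing constant is
\[
Z=\sum\nolimits_v2\sqrt{s_v^+s_v^-}\le\sum\nolimits_v(s^+_v+s^-_v)\le\exp\big(\eta\scp g{\pi_i}+\eta^2/8\big).
\]
Since $\pi^\star$ is balanced, the factors $(s^\mp_v/s^\pm_v)^{1/2}$ cancel in the relative entropy, and
\[
\KL(\pi^\star\|\pi_{i+1})-\KL(\pi^\star\|\pi_i)=\ln Z-\eta\scp g{\pi^\star}\le\eta^2/8-\eta\scp g{\pi^\star-\pi_i}.
\]
By~\eqref{eq:super}, $H^\star-H(y_i)\le2M\scp g{\pi^\star-\pi_i}$. Summing over $i$ and using the concavity of $H$ gives the claim.
\end{proof}

\section{Second approach: entropy inside a centre of gravity}\label{sec:second}

Algorithm~\ref{alg:mw} turns out to be optimal when $r\ge\varepsilon^{-2-\alpha}$ for a fixed $\alpha>0$. To obtain the optimal bound in terms of $N$ for all $\varepsilon\ge N^{-1/2}$, we use the following game. A player proposes points $y_1,y_2,\ldots\in\R^N$, and after proposing $y_n$ receives a reply $a_n$ with $\|a_n\|_\infty\le1$. A point $y$ is a \emph{survivor} if $\|y\|_1\le1$ and $\scp{a_n}{y-y_n}\ge\varepsilon$ for all replies so far.

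\begin{theorem}\label{th:game}
For every $N\ge1$ and $\varepsilon\in(0,1]$ there is a deterministic strategy that, whatever the replies, stops after $O(\Gamma(N,\varepsilon))$ proposals and leaves no survivor.
\end{theorem}

The main case is $N\varepsilon^2\ge1$. Here an entropy charges only about $\ln(1+N\varepsilon^2)$ per unit of mass on coordinates of size at most $\varepsilon^2$. The factor $\ln N$ comes from the larger coordinates. We therefore keep a set $S$ of coordinates over which we integrate instead of minimizing. Each of them adds noise, so $S$ must stay small.

Fix the parameters
\[
\delta=\frac\varepsilon3,\qquad c=\frac1{4000},\qquad
\lambda=\frac{6000}{\delta^2}\ln(e+N\varepsilon^2),\qquad\theta=\frac3\lambda,
\]
and the symmetrized entropy
\[
R(p)=\sum_{i=1}^N\psi(p_i),\qquad
\psi(s)=\frac{16}{\delta^2}\Big[\Big(|s|+\frac1N\Big)\ln(1+N|s|)-|s|\Big].
\]
The first $n$ replies are recorded in the convex penalty
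\begin{equation}\label{eq:G}
G(y)=\sum_{j=1}^n\Big(3-\frac{\scp{a_j}{y-y_j}}{\delta}\Big)_+^2 ,
\end{equation}
which vanishes at every survivor.

For $S\subseteq[N]$ with $\theta|S|\le7$, let $\calB_S=\{p:\ p_S=0,\ \|p\|_1\le7-\theta|S|\}$. Let $\nu_S$ be the law of a random vector $\xi$ that vanishes outside $S$ and has independent coordinates with density $\lambda e^{-2\lambda|s|}$ on $S$. Define
\begin{align}
V_S(y)&=\min_{p\in\calB_S}\big[R(p)+G(y+p)\big],\label{eq:V}\\
\Phi_S(y)&=-\ln\E_{\xi\sim\nu_S}\exp(-V_S(y+\xi)),\\
\Psi_S&=\min_{y:\,y_S=0}\big[\Phi_S(y)+\lambda\|y\|_1\big].\label{eq:Psi}
\end{align}
The functions $V_S$ and $\Phi_S$ are finite, nonnegative and convex, the latter by Pr\'ekopa's theorem. None of the three quantities decreases when a reply is added to $G$. We call $S$ \emph{stable} if $y=0$ attains the minimum in~\eqref{eq:Psi}.

Let $p(\xi)$ be the minimizer in~\eqref{eq:V} for $y=\xi$, and let $\mu$ be the probability measure proportional to $e^{-V_S(\xi)}\nu_S(d\xi)$. The \emph{centre} of the current state is
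\[
\bar y=\E_{\xi\sim\mu}[\xi+p(\xi)].
\]

The potential $\Psi_S$ is controlled by three lemmas, proved in Appendix~\ref{app:alg}. The first plays the role of Gr\"unbaum's inequality. That inequality does not apply directly, because $p(\xi)$ is nonlinear in $\xi$.

\begin{lemma}\label{lem:cut}
If the centre is proposed, then any reply increases $\Phi_S(0)$ by at least $c$.
\end{lemma}

\begin{lemma}\label{lem:promote}
Suppose that $|S|\le2\lambda$ and that a minimizer $\hat y$ of~\eqref{eq:Psi} has $\hat y_i\ne0$. Then $\Psi_{S\cup\{i\}}\ge\Psi_S+2$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If a survivor exists after $n\le12000\lambda$ replies, then $\Psi_S\le2\lambda+|S|$.
\end{lemma}

\begin{algorithm}[H]
\DontPrintSemicolon
set $S=\varnothing$, $G=0$ and $n_0=\lfloor2\lambda/c\rfloor+1$\;
\For{$n=1,\dots,n_0$}{
propose the centre $y_n=\bar y$, receive $a_n$, and update $G$ by~\eqref{eq:G}\;
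\While{$S$ is not stable}{
if $|S|>2\lambda$ then stop\;
take a minimizer $\hat y$ of~\eqref{eq:Psi} and add to $S$ one index $i$ with $\hat y_i\ne0$\;
}
}
\caption{Strategy for $N\varepsilon^2\ge1$.}\label{alg:game}
\end{algorithm}

Every set that occurs has $\theta|S|\le\theta(2\lambda+1)\le7$, so the algorithm is well defined.

\begin{proof}[Proof of Theorem~\ref{th:game}]
The case $N\varepsilon^2<1$ is treated in Appendix~\ref{app:small}. Otherwise run Algorithm~\ref{alg:game}, for which $n_0\le12000\lambda=O(\Gamma(N,\varepsilon))$. Suppose that a survivor is left at the end.

Initially $\Psi_S=0$. By Lemmas~\ref{lem:promote} and~\ref{lem:upper}, $2|S|\le\Psi_S\le2\lambda+|S|$ at all times. Thus $|S|\le2\lambda$, and all $n_0$ rounds are completed.

Each round starts and ends with a stable set. If it adds no index, then $\Psi_S=\Phi_S(0)$ grows by at least $c$ by Lemma~\ref{lem:cut}. If it adds $j\ge1$ indices, then $\Psi_S$ grows by at least $2j\ge j+c$. At the end, therefore, $\Psi_S\ge cn_0+|S|>2\lambda+|S|$. This contradicts Lemma~\ref{lem:upper}.
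\end{proof}

\subsection{Overall algorithm}

Let $\Pi$ be the orthogonal projection of $\R^N$ onto $\calY$. It subtracts from $Y^t_v$ the average over the terms containing $v$, so $\|\Pi X\|_\infty\le1$ for $X\in\{0,1\}^N$. We play the game with accuracy $\varepsilon/2$. When $y_n$ is proposed, we call $\lmo$ at $\tilde y_n=2M\Pi y_n$, obtain $X_n$, and reply with $a_n=\Pi X_n$. The output is the point $\tilde y_n$ with the largest value of $H$.

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1]$, points $x\in[0,1]^d$ and $y\in\calY$ with $F(x)-H(y)\le\varepsilon M$ can be computed deterministically with $O(\Gamma(N,\varepsilon))$ calls of $\lmo$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mult}, $y^\star/(2M)$ lies in the unit $\ell_1$-ball. By Theorem~\ref{th:game} it is not a survivor. Hence, by~\eqref{eq:super}, some $n$ satisfies
\[
H^\star-H(\tilde y_n)\le\scp{X_n}{y^\star-\tilde y_n}=2M\scp{a_n}{y^\star/(2M)-y_n}<\varepsilon M .
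\]
Lemma~\ref{lem:primal} supplies $x$.
\end{proof}

\begin{remark}
Variables with $\ell$ labels are usually encoded by groups of $\ell$ indicators, with $f_t=+\infty$ on invalid encodings. Let $M_t$ bound the range on valid ones. Subtracting the mean of each group from the multipliers preserves $\calY$ and $H$. After that, choosing the smallest multiplier in each group gives $H(y)\le H(0)+M-\|y\|_1/(2\ell)$. So $\|y^\star\|_1\le2\ell M$, and dual accuracy $\varepsilon M$ takes $O(\Gamma(N,\varepsilon/\ell))$ calls.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm may be randomized, may query any term at any vector, and may use unlimited computation. We count calls of the individual min-oracles. These break ties according to a fixed order of the labelings.

\begin{theorem}\label{th:lower}
Let $\varepsilon\le1/300$, $r\ge\varepsilon^{-2}/3$, and let $m$ be even. Consider instances with $m$ terms of arity at most $r$ and values in $\{0,1\}$, so that $M=m$.
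\begin{itemize}
\item[(a)] An algorithm that, on each instance, finds $y$ with $H^\star-H(y)\le\varepsilon M$ with probability at least $2/3$ makes $\Omega(m\varepsilon^{-2}\ln(1+r\varepsilon^2))$ min-oracle calls in the worst case.
\item[(b)] For $m=2$ the same holds for estimating $H^\star$ to within $\varepsilon M$.
\end{itemize}
\end{theorem}

Taking $m=2$ and $r=\lfloor N/2\rfloor$ shows that Theorem~\ref{th:main} is optimal among instances with at most $N$ multipliers whenever $N^{-1/2}\le\varepsilon\le1/300$. For $r\ge\varepsilon^{-2-\alpha}$, part (a) shows that Algorithm~\ref{alg:mw} is optimal up to a factor depending on $\alpha$, even among methods that choose which term to query.

\myparagraph{The instances}
Let $a_1,\dots,a_T$ be independent uniform vectors in $\{\pm1\}^D$, which we call \emph{rows}. Take two terms on the same $2D$ variables, written in terms of $s=2X-\mathbf 1$:
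\[
f_1(s)=\begin{cases}0&\text{if }s=(a_j,-a_j)\text{ for some }j,\\1&\text{otherwise,}\end{cases}
\qquad
f_2(s)=\begin{cases}0&\text{if }s=\pm\mathbf1,\\1&\text{otherwise.}\end{cases}
\]
With $Y^1=-Y^2=2z$, the dual objective is $H=\min_s[f_1(s)+\scp zs]+\min_s[f_2(s)-\scp zs]$. Write $z=(z',z'')$ and $u=z'-z''$. The second minimum is at most $0$, so
\begin{equation}\label{eq:margin}
H\le\min\nolimits_j\scp{a_j}u .
\end{equation}
Equality holds if $z=(u,-u)/2$ and $\|u\|_1\le\frac12$. Indeed, then $\scp z{\mathbf 1}=0$, and every labeling of cost $1$ has value at least $\frac12\ge\min_j\scp{a_j}u$.

The next lemma shows that the right-hand side of~\eqref{eq:margin} can be made large. It is a special case, up to constants, of known results on random polytopes~\cite{LPRT,GKKMR}. Appendix~\ref{app:margin} gives a short proof.

\begin{lemma}\label{lem:margin}
Let $T=Lq$ and $D\ge5000^Lq$ for positive integers $L,q$. With probability at least $0.99$ there is $u$ with $\|u\|_1=1$ and $\min_j\scp{a_j}u\ge1/(2\sqrt q)$.
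\end{lemma}

On the other hand, an algorithm with few calls is unaffected by most rows. This is a leave-one-out argument of the kind used in sample compression~\cite{LW}.

\begin{lemma}\label{lem:delete}
Let a deterministic algorithm make $n_1$ calls to the oracle of $f_1$, where $n_1$ may depend on the rows. The probability that deleting the row $a_T$ changes its run is at most $\E n_1/T$.
\end{lemma}
\begin{proof}
Deleting $a_j$ has no effect if another row equals $a_j$. Otherwise it raises the cost of the single labeling $(a_j,-a_j)$, which does not change any answer other than that labeling. So the rows whose deletion changes the run are distinct, and each of them is returned by the oracle. There are at most $n_1$ of them. The instance does not depend on the order of the rows, and the claim follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $D=\lfloor r/2\rfloor$, $q=\lfloor(300\varepsilon)^{-2}\rfloor$, $L=\lfloor\log_{5000}(D/q)\rfloor$ and $T=Lq$. Then $D/q\ge30000r\varepsilon^2\ge10000$. Hence $L\ge1$ and $T=\Omega(\varepsilon^{-2}\ln(1+r\varepsilon^2))$. By Lemma~\ref{lem:margin} and the equality case of~\eqref{eq:margin}, the pair $f_1,f_2$ has optimal value at least $1/(4\sqrt q)\ge75\varepsilon$ with probability at least $0.99$. Let the algorithm make at most $n$ calls. We show that $n\ge mT/16$.

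(a) Take $m/2$ independent pairs on disjoint sets of variables, so that $H$ is the sum of their dual objectives. Fix a pair, and condition on the other pairs and on the random bits of the algorithm. The output of the run with $a_T$ deleted is independent of $a_T$, so it has $\scp{a_T}u>0$ with probability at most $\frac12$. By~\eqref{eq:margin} and Lemma~\ref{lem:delete}, the actual output gives this pair a positive dual value with probability at most $\frac12+\E n_1/T$.

Let $Z$ be the fraction of pairs on which the output has dual gap at least $75\varepsilon$. Averaging over the pairs gives $\E Z\ge0.49-2n/(mT)$. When the algorithm succeeds, $Z\le2/75$. Hence $\E Z\le2/75+1/3=0.36$, and $n\ge mT/16$.

(b) Compare the instance $I$ with rows $a_1,\dots,a_{T-1}$ and the instance $I'$ with the additional rows $a_T$ and $-a_T$. Deleting a row cannot lower $H^\star$, so $I$ has $H^\star\ge75\varepsilon$ with probability at least $0.99$. By~\eqref{eq:margin}, $I'$ has $H^\star\le0$.

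By Lemma~\ref{lem:delete}, with probability at least $1-2n/T$ the run on $I$ is changed neither by adding $a_T$ alone nor by adding $-a_T$ alone. It is then also the run on $I'$, whose first term is the pointwise minimum of the first terms of these two instances. The estimate exceeds $30\varepsilon$ with probability at least $0.66$ on $I$ and at most $1/3$ on $I'$. Hence $2n/T\ge0.32$, and $n\ge T/8$.
\end{proof}

\begin{remark}
The assumption of finite ranges cannot be dropped. Replace the cost $1$ by $+\infty$ and take $L=1$, $q=\lfloor D/5000\rfloor$. For large $D$, the relaxation of $I$ is infeasible with probability at least $0.99$, while that of $I'$ is feasible. By the proof of (b), deciding feasibility takes $\Omega(N)$ calls.
\end{remark}

Finally, consider convex functions on the unit $\ell_1$-ball of $\R^N$. A first-order oracle returns the value at the query point and a subgradient of $\ell_\infty$-norm at most $1$.

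\begin{corollary}\label{cor:l1}
For all $N\ge1$ and $\varepsilon\le1/300$, finding an $\varepsilon$-minimizer takes $\Theta(\Gamma(N,\varepsilon))$ oracle calls in the worst case. The upper bound is deterministic, and the lower bound holds for randomized algorithms with success probability $2/3$.
\end{corollary}

\section{Conclusion}

For $N^{-1/2}\le\varepsilon\le1/300$, we have determined up to a constant factor the number of $\lmo$ calls needed to solve a Lagrangian relaxation to accuracy $\varepsilon M$. In the worst case, rates faster than $n^{-1/2}$ can begin only after $\Omega(N)$ calls. Before that point the size of the problem enters only through the factor $\ln(1+N/n)$.

Several questions remain. For $\varepsilon$ much smaller than $N^{-1/2}$ our upper bound is tight for general convex functions, but we have not proved that it is tight for Boolean terms. The lower bound does not apply to restricted terms such as tree-structured ones. Lastly, Algorithm~\ref{alg:game} is a statement about oracle calls. It uses exact integrals of log-concave functions and has large constants, and we do not know whether a method with cheap steps attains the same bound.

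\appendix

\section{Some results from probability and oracle complexity}\label{app:facts}

\begin{itemize}
\item[(A1)] (Pr\'ekopa~\cite{Prekopa}.) If $h(x,\xi)$ is log-concave, then so is $x\mapsto\int h(x,\xi)\,d\xi$.
\item[(A2)] (\cite[Lemma 5.5]{LV}.) A log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$.
\item[(A3)] (The $\varepsilon$-net theorem~\cite{BEHW}.) Consider a family of subsets of a finite probability space, of VC dimension at most $h$. An independent sample of size at least $\max\{\frac4\eta\log_2\frac2\beta,\frac{8h}\eta\log_2\frac{13}\eta\}$ meets every member of measure greater than $\eta$, with probability at least $1-\beta$.
\item[(A4)] (\cite{NY,BGP}.) Consider convex functions on $[-1,1]^n$ with an oracle returning subgradients of $\ell_1$-norm at most $1$. For $\varepsilon'$ below an absolute constant, finding an $\varepsilon'$-minimizer with probability $2/3$ takes $\Omega(n\ln(1/\varepsilon'))$ calls in the worst case.
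\end{itemize}

\section{Analysis of Algorithm~\ref{alg:game}}\label{app:alg}

\subsection{Proof preliminaries}

We have $\psi''(s)=16/(\delta^2(|s|+1/N))$. For $\|p\|_1\le7$ the Cauchy-Schwarz inequality gives
\[
\sum_i\psi''(p_i)h_i^2\ \ge\ \frac{\|h\|_1^2}{\sum_i1/\psi''(p_i)}\ \ge\ \frac{2\|h\|_1^2}{\delta^2}.
\]
Thus the objective in~\eqref{eq:V} is strongly convex on $\calB_S$. The minimizer $p(\xi)$ is unique and continuous in $\xi$, and
\begin{equation}\label{eq:sc}
R(p)+G(\xi+p)\ge V_S(\xi)+\|p-p(\xi)\|_1^2/\delta^2\qquad\forall p\in\calB_S .
\end{equation}
Since $\psi'(s)=16\delta^{-2}\ln(1+Ns)$ for $s\ge0$ and $\theta\le\varepsilon^2$, we also have
\begin{equation}\label{eq:psi}
\psi(\theta)\le\frac{48}{\lambda\delta^2}\ln(1+N\varepsilon^2)\le0.01 .
\end{equation}
This is the only place where the logarithmic factor in $\lambda$ is used.

\subsection{Proof of Lemma~\ref{lem:cut}}

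Let $a$ be the reply. Put $u(\xi,p)=\scp a{\xi+p-\bar y}/\delta$ and $U(\xi)=u(\xi,p(\xi))$. Under $\mu$ the variable $U$ has mean zero. It has finite variance, because $\mu$ has a bounded density with respect to $\nu_S$ and $p(\xi)$ is bounded. From~\eqref{eq:sc} and $\|a\|_\infty\le1$,
\begin{equation}\label{eq:sc2}
R(p)+G(\xi+p)\ge V_S(\xi)+(u(\xi,p)-U(\xi))^2\qquad\forall p\in\calB_S .
\end{equation}

\myparagraph{Step 1: comparison with a log-concave density}
For $\beta\in\R$ let
\[
Q(\xi,\beta)=\min_{p\in\calB_S}\big[R(p)+G(\xi+p)+(\beta-u(\xi,p))^2\big].
\]
This function is jointly convex. Using~\eqref{eq:sc2} for the lower bound and $p=p(\xi)$ for the upper bound,
\[
\tfrac12(\beta-U(\xi))^2\le Q(\xi,\beta)-V_S(\xi)\le(\beta-U(\xi))^2 .
\]
By (A1), the function $h(\beta)=e^{\Phi_S(0)}\E_{\nu_S}e^{-Q(\xi,\beta)}=\E_\mu e^{V_S(\xi)-Q(\xi,\beta)}$ is log-concave. It satisfies $h(\beta)\ge\E_\mu e^{-(\beta-U)^2}$ and $\int h\le\sqrt{2\pi}$. Let $W$ be an independent centred Gaussian variable of variance $\frac12$. Then the log-concave density $\hat h=h/\int h$ is pointwise at least $1/\sqrt2$ times the density of $U+W$.

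\myparagraph{Step 2: $\mu(U\le1)\ge1/2912$}
Let $\alpha=\E_\mu|U|$, and let $b$ and $\sigma^2$ be the mean and variance of $\hat h$. By Markov's inequality, $|U+W|\le2(\alpha+1)$ with probability at least $\frac12$. So $\hat h$ gives mass at least $1/(2\sqrt2)$ to an interval of length $4(\alpha+1)$. By (A2), $\sigma\le8\sqrt2(\alpha+1)$. Therefore
\[
\E_\mu U^2\le\E(U+W-b)^2\le\sqrt2\,\sigma^2\le182(\alpha+1)^2 .
\]
Note that $\E_\mu U_+=\E_\mu U_-=\alpha/2$. If $\alpha\le1$, then $\mu(U>1)\le\frac12$. If $\alpha>1$, then $\E_\mu U^2\le728\alpha^2$, and the Cauchy-Schwarz inequality gives $\mu(U<0)\ge(\alpha/2)^2/(728\alpha^2)=1/2912$.

\myparagraph{Step 3: the effect of the reply}
The reply adds $(3-u(\xi,p))_+^2$ to the objective that defines $V_S(\xi)$. Denote the new functions by $V'_S$ and $\Phi'_S$. Always $V'_S\ge V_S$. If $U(\xi)\le1$, then~\eqref{eq:sc2} gives
\[
V'_S(\xi)-V_S(\xi)\ge\min_{u\in\R}\big[(u-U(\xi))^2+(3-u)_+^2\big]=\tfrac12(3-U(\xi))^2\ge2 .
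\]
Hence $e^{\Phi_S(0)-\Phi'_S(0)}=\E_\mu e^{V_S-V'_S}\le1-(1-e^{-2})/2912\le e^{-c}$. \qed

\subsection{Proof of Lemma~\ref{lem:promote}}

Let $S'=S\cup\{i\}$ and let $\omega$ be the sign of $\hat y_i$. By the optimality condition for~\eqref{eq:Psi}, there is a subgradient $g$ of $\lambda\|\cdot\|_1$ at $\hat y$ such that $-g$ is a subgradient of $\Phi_S$ at $\hat y$, both on the subspace $\{y_S=0\}$. Thus $\|g\|_\infty\le\lambda$, $g_i=\lambda\omega$ and $\scp g{\hat y}=\lambda\|\hat y\|_1$. It follows that
\begin{equation}\label{eq:lin}
\Phi_S(y)\ge\Psi_S-\scp gy\qquad\text{whenever }y_S=0 .
\end{equation}
If $p\in\calB_{S'}$, then $p+\omega\theta e_i\in\calB_S$ and $R(p+\omega\theta e_i)=R(p)+\psi(\theta)$. Hence $V_{S'}(z)\ge V_S(z-\omega\theta e_i)-\psi(\theta)$ for all $z$.

Fix $y$ with $y_{S'}=0$ and $s\in\R$. The last inequality and~\eqref{eq:lin} give
\begin{align*}
\E_{\xi\sim\nu_S}\,e^{-V_{S'}(y+se_i+\xi)}
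&\le\exp\big(\psi(\theta)-\Phi_S(y+(s-\omega\theta)e_i)\big)\\
&\le\exp\big(\psi(\theta)-\Psi_S+\lambda\|y\|_1+\lambda\omega s-\lambda\theta\big).
\end{align*}
Integrate over $s$ with the density $\lambda e^{-2\lambda|s|}$, under which $e^{\lambda\omega s}$ has mean $4/3$. By~\eqref{eq:psi},
\[
\Phi_{S'}(y)+\lambda\|y\|_1\ge\Psi_S+\lambda\theta-\psi(\theta)-\ln\tfrac43\ge\Psi_S+2 .
\]
It remains to minimize over $y$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}

Let $y$ be a survivor. Since $\varepsilon=3\delta$, for every vector $\xi$ we have
\begin{equation}\label{eq:noise}
G(y+\xi)\le\sum\nolimits_{j=1}^n\scp{a_j}\xi^2/\delta^2 .
\end{equation}
Under $\nu_S$ the coordinates in $S$ are independent and centred, with variance $1/(2\lambda^2)$. Jensen's inequality and the choice $p=0$ give
\[
\Phi_S(y)\le\E_{\nu_S}G(y+\xi)\le\frac{n|S|}{2\lambda^2\delta^2}\le\frac{6000|S|}{\lambda\delta^2}\le|S| .
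\]
Let $y'$ be obtained from $y$ by setting the coordinates in $S$ to zero. A shift by $y_S$ changes the density of $\nu_S$ by a factor of at most $e^{2\lambda\|y_S\|_1}$. So $\Phi_S(y')\le\Phi_S(y)+2\lambda\|y_S\|_1$, and $\Psi_S\le\Phi_S(y')+\lambda\|y'\|_1\le|S|+2\lambda$. \qed

\subsection{Proof of Theorem~\ref{th:game} for $N\varepsilon^2<1$}\label{app:small}

Now take $S=[N]$, $\calB_S=\{0\}$ and $\lambda=N$, and always propose the centre. The proof of Lemma~\ref{lem:cut} applies unchanged, so $\Phi_S(0)\ge cn$ after $n$ replies.

Suppose that $y$ is a survivor. Let $\eta=\delta\sqrt{cN}\le1$, and let $\nu'$ be the law of $y+\eta\xi$ with $\xi\sim\nu_S$. Then
\[
\KL(\nu'\|\nu_S)=N\ln(1/\eta)-N+2N\,\E\|y+\eta\xi\|_1\le N\ln(1/\eta)+2N .
\]
By~\eqref{eq:noise}, $\E_{\nu'}G\le n\eta^2/(2N\delta^2)=cn/2$. Jensen's inequality gives $\Phi_S(0)\le\KL(\nu'\|\nu_S)+\E_{\nu'}G$. Hence $n\le(2N/c)(2+\ln(1/\eta))=O(\Gamma(N,\varepsilon))$. The strategy stops as soon as $n$ exceeds this bound. \qed

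\section{Random rows have a margin: proof of Lemma~\ref{lem:margin}}\label{app:margin}

Fix a probability vector $w\in\R^T$, and let $\zeta$ be uniform in $\{\pm1\}^T$. Split $[T]$ into $L$ groups of size $q$. For a group $J$, the sum $Z_J=\sum_{j\in J}w_j\zeta_j$ is symmetric and satisfies $\E Z_J^4\le3(\E Z_J^2)^2$. By the Paley-Zygmund inequality,
\[
Z_J\ge\tfrac12\|w_J\|_2\ge\frac{\|w_J\|_1}{2\sqrt q}
\]
with probability at least $3/32>1/11$. The groups are independent, so the halfspace $\{\zeta:\scp w\zeta\ge1/(2\sqrt q)\}$ has measure greater than $\eta=11^{-L}$.

Halfspaces in $\R^T$ have VC dimension $T+1\le2Lq$. For $\beta=0.01$ the sample size in (A3) is at most $128qL^211^L\le5000^Lq\le D$. The $D$ columns of the matrix with rows $a_j$ are independent copies of $\zeta$. So with probability at least $0.99$, every $w$ has a column $i$ with $\sum_jw_ja_{ji}\ge1/(2\sqrt q)$. The minimax theorem then yields a probability vector $u\in\R^D$ with $\scp{a_j}u\ge1/(2\sqrt q)$ for all $j$. \qed

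\section{Minimization over the $\ell_1$-ball: proof of Corollary~\ref{cor:l1}}\label{app:l1}

\myparagraph{An extension}
Let $\phi$ be convex on the unit ball of a norm, with an oracle returning subgradients of dual norm at most $1$. After one call we may assume $\phi(0)=0$. Put
\[
\gamma(x)=\max\{1,\|x\|\},\qquad x'=x/\gamma(x),\qquad\tilde\phi(x)=\gamma(x)\phi(x')+3(\gamma(x)-1).
\]
Then $\tilde\phi=\phi$ on the ball, and $\tilde\phi(x)\ge\phi(x')$ everywhere. Let $g$ be the subgradient returned at $x'$, and let $b=\phi(x')-\scp g{x'}+3\in[1,3]$. For all $z$ we have $\tilde\phi(z)\ge\scp gz+b\gamma(z)-3$, with equality at $z=x$. So $\tilde\phi$ is convex on the whole space, and one call at $x'$ gives its value at $x$ and a subgradient of dual norm at most $4$.

\myparagraph{Upper bound}
Play the game with accuracy $\varepsilon/4$, replying to $y_n$ with $-\frac14$ times this subgradient of $\tilde\phi$ at $y_n$. A minimizer of $\phi$ is not a survivor. Hence $\phi(y_n')\le\tilde\phi(y_n)<\min\phi+\varepsilon$ for some $n$.

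\myparagraph{Lower bound for $N\varepsilon^2\ge1$}
Take $D=N$, and define $q,L,T$ as in the proof of Theorem~\ref{th:lower}, so that $T=\Omega(\Gamma(N,\varepsilon))$. At least one call is always needed, so we may assume $T\ge2$. Let $\phi(u)=\max_j\scp{-a_j}u$, with ties broken by a fixed order on $\{\pm1\}^N$. By Lemma~\ref{lem:margin}, $\min\phi\le-150\varepsilon$ with probability at least $0.99$. Lemma~\ref{lem:delete} holds for this oracle with the same proof. So after $n$ calls the output has $\phi(u)<0$ with probability at most $\frac12+n/T$. This must be at least $0.66$, whence $n\ge T/7$.

\myparagraph{Lower bound for $N\varepsilon^2<1$}
Let $c_0$ be a small absolute constant. If $\varepsilon\sqrt N\ge c_0$, then $\Gamma(N,\varepsilon)=O(N)$. For $N\ge300^2$ the previous case with accuracy $N^{-1/2}$ gives $\Omega(N)$, and for smaller $N$ the claim is trivial.

Suppose that $\varepsilon\sqrt N<c_0$. Let $n\in(N/2,N]$ be a power of two and let $B$ be an $n\times n$ Hadamard matrix. Given $\phi$ on $[-1,1]^n$ as in (A4), consider the function
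\[
y\ \mapsto\ \frac{1}{4\sqrt n}\,\tilde\phi\big(\sqrt n\,By_{[n]}\big)
\]
on the $\ell_1$-ball. Its subgradients have $\ell_\infty$-norm at most $1$. Every $x\in[-1,1]^n$ equals $\sqrt nBy_{[n]}$ for some $y$ in the ball, because $\|B^{-1}x\|_1\le\sqrt n\|B^{-1}x\|_2=\|x\|_2\le\sqrt n$. An $\varepsilon$-minimizer of this function therefore yields a $4\varepsilon\sqrt n$-minimizer of $\phi$. By (A4), finding it takes $\Omega(n\ln(1/(4\varepsilon\sqrt n)))=\Omega(\Gamma(N,\varepsilon))$ calls. \qed

\begin{thebibliography}{99}\small
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth. Learnability and the Vapnik-Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem{BGP} G.~Braun, C.~Guzm\'an, S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Dong} S.~Dong, H.~Jiang, Y.~T.~Lee, S.~Padmanabhan, G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. \emph{NeurIPS}, 2022.
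\bibitem{GPL} G.~Gidel, F.~Pedregosa, S.~Lacoste-Julien. Frank-Wolfe splitting via augmented Lagrangian method. \emph{AISTATS}, 2018.
\bibitem{GLM} A.~Gr{\o}nlund, K.~G.~Larsen, A.~Mathiasen. Optimal minimal margin maximization with boosting. \emph{ICML}, 2019.
\bibitem{GKKMR} O.~Gu\'edon, F.~Krahmer, C.~K\"ummerle, S.~Mendelson, H.~Rauhut. On the geometry of polytopes generated by heavy-tailed random vectors. \emph{Commun. Contemp. Math.}, 2022.
\bibitem{HWP} J.~Halbey, K.~Welzel, S.~Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{KW} J.~Kivinen, M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 1997.
\bibitem{KY} P.~Klein, N.~Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 2015.
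\bibitem{KKT} P.~Kohli, M.~P.~Kumar, P.~Torr. $P^3$ \& beyond: solving energies with higher order cliques. \emph{CVPR}, 2007.
\bibitem{KP} V.~Kolmogorov, T.~Pock. One-sided Frank-Wolfe algorithms for saddle problems. \emph{ICML}, 2021. arXiv:2101.12617.
\bibitem{KomP} N.~Komodakis, N.~Paragios. Beyond pairwise energies: efficient optimization for higher-order MRFs. \emph{CVPR}, 2009.
\bibitem{KPT} N.~Komodakis, N.~Paragios, G.~Tziritas. MRF energy minimization and beyond via dual decomposition. \emph{IEEE TPAMI}, 2011.
\bibitem{LS} J.~Langford, J.~Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem{LW} N.~Littlestone, M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem{LPRT} A.~Litvak, A.~Pajor, M.~Rudelson, N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 2005.
\bibitem{LV} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
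\bibitem{Luong} D.~Luong, P.~Parpas, D.~Rueckert, B.~Rustem. Solving MRF minimization by mirror descent. \emph{ISVC}, 2012.
\bibitem{NY} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
\bibitem{RR} V.~Reis, T.~Rothvoss. Approximate Carath\'eodory bounds via discrepancy theory. Preprint, 2022.
\bibitem{RKFJ} C.~Rother, P.~Kohli, W.~Feng, J.~Jia. Minimizing sparse higher order energy functions of discrete variables. \emph{CVPR}, 2009.
\bibitem{Spencer} J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 1985.
\bibitem{SK} P.~Swoboda, V.~Kolmogorov. MAP inference via block-coordinate Frank-Wolfe algorithm. \emph{CVPR}, 2019.
\bibitem{WLR} M.~Warmuth, J.~Liao, G.~R\"atsch. Totally corrective boosting algorithms that maximize the margin. \emph{ICML}, 2006.
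\end{thebibliography}

\end{document}
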